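\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\IR}{\textsf{IR-LDA}}

\begin{document}
\title{Locally Private Corpus Reconstruction for Latent Dirichlet Allocation with Arbitrary Topics and Known, Bounded Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convenient way to train Latent Dirichlet Allocation (LDA) under local differential privacy (LDP) is to rebuild a corpus from the users' randomized reports and pass it to an ordinary trainer. The existing reconstruction corrects only word frequencies, which do not determine the topics. We show that the distribution of whole documents can be reconstructed. Suppose that each user holds an independent document of $L$ words from an LDA model with $K$ topics over $V$ words, and that the Dirichlet prior is symmetric with known total concentration $\alpha_0=O(1)$. Our interactive protocol, \IR, collects one $\epsilon$-LDP bit per user, for $\epsilon\le1$. It outputs $m$ synthetic documents whose joint law is within total variation $\zeta$ of a fresh clean corpus. The number of users and the running time are $\epsilon^{-2}\poly(K,V,L,m,1/\zeta)$, with a large degree. The topics are arbitrary: they need not be linearly independent, separated or identifiable. In this setting every non-private procedure therefore has a locally private counterpart with polynomial overhead. We also prove that interaction is necessary. With $L$ and $m$ polynomial in $K$, and $V$ above a polynomial in $K$, every non-interactive protocol needs $\Omega(V^{K/4}/\epsilon^2)$ users in the worst case.
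\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{atent} Dirichlet Allocation (LDA)~\cite{blei} explains a collection of documents by a small number of topics. The documents are often messages, queries or medical notes, and their owners may not trust the server that fits the model. Local differential privacy (LDP)~\cite{klnrs} addresses this by having each user randomize whatever leaves her device.

Zhao et al.~\cite{zhao} proposed an attractive design for this setting. In their algorithm \textsf{LP-LDA}, the server turns the randomized reports into a reconstructed corpus and runs collapsed Gibbs sampling on it. If that corpus were distributed like a real one, the same step would serve every trainer, model selection rule and downstream analysis, and none of them would have to be redesigned for privacy. The guarantee proved in~\cite{zhao} is much weaker. It concerns the estimated frequency of each single word.

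There are reasons to doubt that a faithful reconstruction is affordable. A document takes $V^L$ values. An LDP protocol is only as powerful as an algorithm that asks for noisy averages, and some simple distribution classes, such as parities, then require exponentially many users~\cite{klnrs}. Low-order averages do determine an LDA model with linearly independent topics~\cite{anandkumar}, but the cost grows as the topics approach dependence. For general topics, averages of order about $K$ can be needed.

This paper shows that a faithful reconstruction is possible at polynomial cost, with no condition on the topics, when the total Dirichlet concentration $\alpha_0$ is known and bounded. The contributions are the following.

\begin{enumerate}
\item We give \IR, an interactive protocol that protects each whole document and collects one bit per user. Suppose the documents are independent draws of a common length $L$ from an LDA model. For a symmetric prior with known $\alpha_0=O(1)$, it produces $m$ documents within total variation $\zeta$ of a clean corpus, using $\epsilon^{-2}\poly(K,V,L,m,1/\zeta)$ users and time (Theorem~\ref{thm:main}). For an asymmetric prior, $K$ is replaced by a known bound on $\alpha_0/\min_k\alpha_k$.
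\item Under the same assumptions, any guarantee for any non-private algorithm carries over to LDP with polynomial overhead (Corollary~\ref{cor:transfer}).
\item We prove that non-interactive protocols need $\Omega(V^{K/4}/\epsilon^2)$ users on a family of models for which \IR\ needs $V^{O(1)}/\epsilon^2$ (Theorem~\ref{thm:lower}). Here $\epsilon\le 1$ is the document-level privacy parameter and $\alpha_0$ is fixed.
\end{enumerate}

The results are theoretical. The degree of the polynomial is large, and we report no experiments. The cost is also polynomial in $\binom{L+\alpha_0}{L}$. This is harmless for the common choice $\alpha_k=1/K$, but not for long documents with $\alpha_k=1$, the value used in the experiments of~\cite{zhao}.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} gives background. Section~\ref{sec:protocol} presents \IR, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

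\section{Related Work}\label{sec:related}
\subsection{LDA Training with Differential Privacy}
With a trusted curator, Park et al.~\cite{park} privatized variational inference, and DeCarolis et al.~\cite{decarolis} privatized the spectral method. In the local setting, Schein et al.~\cite{schein} included the privacy noise in Bayesian inference for count models, and Wang et al.~\cite{wang} perturbed the updates of federated training. The idea of reconstructing a corpus and then training on it is taken from Zhao et al.~\cite{zhao}. None of these works bounds the distance between a reconstructed corpus and a clean one.

\subsection{Private Synthetic Data and Interaction}
Raskhodnikova et al.~\cite{rsss} studied private sampling from an unknown distribution in the central model. Afzali et al.~\cite{afzali} used a private sampler followed by a non-private learner as a general reduction in that model. Under LDP, Afzali, Ashtiani and Sabato~\cite{aas} generated synthetic data to learn univariate densities. The locally private sampling of Husain et al.~\cite{husain} is a different problem, in which one owner holds an entire distribution.

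Kasiviswanathan et al.~\cite{klnrs} proved that LDP is polynomially equivalent to the statistical query model~\cite{kearns}, and they gave the first exponential separation between interactive and non-interactive LDP. Daniely and Feldman~\cite{daniely} obtained separations for natural classification problems. Our lower bound combines the information contraction of Duchi et al.~\cite{duchi} with moment matching along a hidden direction, as in Diakonikolas et al.~\cite{dks}.

\subsection{Learning Topic Models and Mixtures without Privacy}
The standard polynomial-time algorithms for topic models assume anchor words~\cite{arora}, or linearly independent topics and a known $\alpha_0$~\cite{anandkumar}. For arbitrary topics, the algorithms of~\cite{rss,lrss} recover the mixing measure at a cost exponential in $K$. Algorithms for general mixtures of product distributions~\cite{fos,chen} have exponents that grow with $K$. We know of no published algorithm, private or not, that learns the document distribution in total variation in time $\poly(K,V,L)$ for arbitrary topics.

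The closest techniques come from Gaussian mixtures. Liu and Li~\cite{liuli} introduced iterated projections that represent high-order moment tensors implicitly. Diakonikolas and Kane~\cite{dk} developed this method and obtained polynomial-time density estimation when all $K$ means lie in a ball of radius $O(\sqrt{\log K})$. Gatmiry et al.~\cite{gkl} refined rough estimates of the means across noise levels, in quasi-polynomial time. We use both ideas. We also adapt the reduction of Feldman and Ghazi~\cite{fg} from queries on several samples to queries on one. Our additions are a way to locate topics in R\'enyi divergence, a truncation that lets the projections tolerate distant topics, and an inversion of the Dirichlet mixing whose errors do not compound.

\section{Preliminaries}\label{sec:prelim}
For a signed measure $\nu$ on a finite set, write $\nu(g)=\sum_x\nu(x)g(x)$ and $\|\nu\|_1=\sum_x|\nu(x)|$. Total variation is half of the $\ell_1$ distance. Logarithms are natural. Running times count arithmetic operations, and symmetric eigendecomposition is treated as a polynomial-time primitive.

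\subsection{LDA and Its Table Decomposition}
Let $\phi_1,\dots,\phi_K$ be distributions on the vocabulary $[V]$. Let $\alpha_k=\alpha_0w_k$, where $w_k>0$ and $\sum_kw_k=1$. A document is generated by drawing $\theta\sim Dir(\alpha_1,\dots,\alpha_K)$ and then drawing $L$ independent words from $\sum_k\theta_k\phi_k$. We allow the limit $\alpha_0=0$, in which the document uses the single topic $k$ with probability $w_k$. Let $P_i$ be the law of the first $i$ words, and define the \emph{table distribution}
\begin{equation}
M_i=\sum_{k=1}^Kw_k\,\phi_k^{\otimes i}.
\end{equation}

In the Chinese restaurant process (CRP), the first customer opens a table. Customer $i+1$ opens a new table with probability $\alpha_0/(\alpha_0+i)$, and otherwise joins the table of a uniformly chosen earlier customer.

A \emph{bag} is a multiset of words. We identify a bag with a monomial in $V$ variables, and a signed measure on bags with a polynomial. Multiplication then corresponds to the union $x+y$ of bags, and $\|\cdot\|_1$ is submultiplicative. A law on sequences induces a law on bags, for which we use the same symbol. Put $c_i=\alpha_0(\alpha_0+1)\cdots(\alpha_0+i-1)/i!$, with $c_0=1$, and
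\begin{equation}
\Gamma=\sum_{i=0}^Lc_i=\binom{L+\alpha_0}{L}\le\min\{(eL)^{\alpha_0},(1+\alpha_0)^L\}.
\end{equation}
The following lemma is classical.

\begin{lemma}\label{lem:crp}
Seat $i$ word positions by the CRP, and fill each table of size $l$ independently from $M_l$. The result has law $P_i$. For $\alpha_0>0$, as formal power series,
\begin{equation}\label{eq:exp}
\sum_{i\ge0}c_iP_i=\exp\Big(\alpha_0\sum_{l\ge1}\frac{M_l}{l}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The case $\alpha_0=0$ is immediate. Otherwise regard each $\phi_k$ as a linear form. The Dirichlet moment formula shows that the left side of~\eqref{eq:exp} is $\prod_k(1-\phi_k)^{-\alpha_k}$, which equals the right side. Comparing terms of degree $i$ gives
\begin{equation}\label{eq:ewens}
P_i=\sum_{\sum_lln_l=i}\Big(\frac1{c_i}\prod_l\frac{(\alpha_0/l)^{n_l}}{n_l!}\Big)\prod_lM_l^{n_l}.
\end{equation}
By the Ewens formula~\cite{pitman}, the coefficient in parentheses is the probability that the CRP has $n_l$ tables of size $l$ for every $l$. So the two laws agree on bags, and both are exchangeable.
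\end{proof}

\subsection{Local Differential Privacy and Statistical Queries}
\begin{definition}
(\textbf{Local Differential Privacy}~\cite{klnrs}) A randomizer $\mathcal R$ is $\epsilon$-LDP if $\Pr[\mathcal R(x)\in S]\le e^\epsilon\Pr[\mathcal R(x')\in S]$ for all documents $x,x'$ and all events $S$. In an $\epsilon$-LDP protocol, each user sends the output of one such randomizer. The protocol is \emph{interactive} if a user's randomizer may depend on earlier reports. It is \emph{non-interactive} if all randomizers are chosen in advance, possibly with public randomness.
\end{definition}

A \emph{query to $\nu$ with tolerance $\tau$} takes a function $g$ with $|g|\le1$ and returns a number within $\tau$ of $\nu(g)$. Queries to $P_L$ are answered by randomized response. A new user holding $x$ draws a sign with mean $g(x)$, flips it with probability $1/(1+e^\epsilon)$, and sends the result. This is $\epsilon$-LDP. The report multiplied by $(e^\epsilon+1)/(e^\epsilon-1)$ has mean $P_L(g)$. For $\epsilon\le1$, Hoeffding's inequality shows that
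\begin{equation}\label{eq:rr}
O\big(\epsilon^{-2}\tau^{-2}\log(2/\delta)\big)
\end{equation}
users answer the query with failure probability $\delta$. The same holds for the average of $P_L(g)$ over a random $g$, if the server draws $g$ independently for each user.

\section{\IR: Interactive Corpus Reconstruction with LDP}\label{sec:protocol}

\subsection{Limitations of Frequency-Based Reconstruction}
\textsf{LP-LDA} flips the bits of each word-presence vector. It then edits randomly chosen vectors until every word has its estimated frequency. Correct frequencies are not enough. Under a symmetric prior, take two topics that are uniform on $\{1,2\}$ and $\{3,4\}$, or two that are uniform on $\{1,3\}$ and $\{2,4\}$. The two models have the same frequencies and different topics. To support an arbitrary trainer we need the following stronger property.

\begin{definition}
(\textbf{Corpus Reconstruction}) Suppose that the users hold independent draws from $P_L$. A protocol \emph{reconstructs $m$ documents with error $\zeta$} if the law of its output is within total variation $\zeta$ of $P_L^{\otimes m}$.
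\end{definition}

The output imitates a fresh corpus. It does not reproduce the documents of the users, so the requirement is compatible with privacy.

\subsection{Model Assumptions and Main Result}
The users hold independent draws from $P_L$, with $V,L\ge2$. The server knows $V$, $L$, $\alpha_0$ and an integer $\kappa$ such that $w_k\ge1/\kappa$ for all $k$. Thus $K\le\kappa$, and for a symmetric prior one can take $\kappa=K$. Nothing is assumed about the topics. These assumptions are needed only for utility.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$, $\zeta\in(0,1)$ and $m\ge1$. \IR\ is an interactive $\epsilon$-LDP protocol with one bit per user. Its number of users and its running time are at most
\[
\epsilon^{-2}\,\poly(\kappa,V,L,\Gamma,m,1/\zeta),
\]
where the degree of the polynomial is an absolute constant. Under the assumptions above, it reconstructs $m$ documents with error $\zeta$.
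\end{theorem}

\subsection{Basic Idea}
By Lemma~\ref{lem:crp}, it suffices to learn how to sample from $M_1,\dots,M_L$. We learn them in this order, and we never try to identify the topics. Stage $j$ has three components.

\begin{itemize}
\item \textbf{Locating the topics.} Next-word predictions from the models of shorter tables give a list of reference distributions. Every topic is moderately close to one of them.
\item \textbf{Learning the tables.} For each reference, queries to $M_j$ yield a small linear space that nearly contains $\phi_k^{\otimes j}$ for all nearby topics. A least-squares fit over these spaces gives $M_j$.
\item \textbf{Querying tables through documents.} Users hold documents, whose tables are hidden. We answer queries to $M_j$ by inverting~\eqref{eq:exp}.
\end{itemize}

The main difficulty is to keep errors from compounding over the $L$ stages. We arrange that models of accuracy $\eta$ at the earlier stages lead to a model of the same accuracy at the next one. The parameters are
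\begin{equation}\label{eq:params}
\begin{gathered}
\Lambda=\kappa VL(1+\alpha_0)m/\zeta,\quad \eta=\Lambda^{-C_0},\quad\tau=\eta^{12},\\
B=3\kappa^3,\qquad J=\lceil4\kappa^4\log(4\kappa L/\zeta)\rceil,
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Note that $\Lambda\ge4$, and that $B$ and $J$ do not depend on $C_0$.

\begin{definition}
A \emph{model of $M_i$} consists of an explicit function $f_i\ge0$ on $[V]^i$ and a sampler with some law $\widehat M_i$, such that $\|f_i-M_i\|_1\le\eta$ and $\|\widehat M_i-M_i\|_1\le\eta$.
\end{definition}

\subsection{Locating the Topics}
For distributions $\phi,\psi$ on $[V]$, let
\[
Z(\phi,\psi)=\sum_{t:\phi(t)>0}\frac{\phi(t)^4}{\psi(t)^3}\ge1 .
\]
A list $\Psi$ of full-support distributions is \emph{$j$-covering} if for every $k$ some $\psi\in\Psi$ satisfies $Z(\phi_k,\psi)^j\le B^4$. We then say that $\psi$ \emph{covers} $k$. With $r=\phi_k/\psi$, this gives
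\begin{equation}\label{eq:cover}
\|r^{\otimes i}\|_{L^2(\psi^{\otimes i})}\le\|r^{\otimes i}\|_{L^4(\psi^{\otimes i})}\le B\qquad(i\le j).
\end{equation}

To draw one reference, the server picks $i$ uniformly from $\{0,\dots,j-2\}$ and a prefix $x\sim\widehat M_i$, which is empty if $i=0$. It sets $\tilde\psi_x(t)\propto f_{i+1}(xt)$, or takes $\tilde\psi_x$ uniform if all these values vanish. It returns
\begin{equation}\label{eq:reference}
\hat\psi_x(t)=\Big(1-\frac1L\Big)\tilde\psi_x(t)+\frac1{LV}.
\end{equation}

\begin{proposition}\label{prop:centers}
Let $2\le j\le L$. Given models of $M_1,\dots,M_{j-1}$, a list of $J$ independent references is $j$-covering with probability at least $1-\zeta/(4L)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:centers}.
\end{proof}

The corresponding statement for Kullback--Leibler divergence is the classical bound for Bayesian prediction~\cite{yang}. It is too weak to give~\eqref{eq:cover}, and we obtain the fourth moment by a change of measure on the prefixes.

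\subsection{Learning the Tables}\label{sec:learn}
Put $R=\tau^{-1/3}$. For a vector-valued function $G$, write $\widetilde G=G\cdot\mathbf 1\{\|G\|_2\le R\}$. For each $\psi\in\Psi$, let $\chi(t)=e_t/\sqrt{\psi(t)}\in\mathbb R^V$ and $F_0=1$. For $i=1,\dots,h$, where $h=\lfloor j/2\rfloor$, the server performs three steps.

\begin{itemize}
\item \textit{Step 1}. Extend the features by one word:
\[G_i(x_1,\dots,x_i)=F_{i-1}(x_1,\dots,x_{i-1})\otimes\chi(x_i).\]
\item \textit{Step 2}. Use queries to $M_j$ to obtain a symmetric estimate of $S_i=\E[\widetilde G_i(x)\widetilde G_i(y)^\top]$. Here $x$ and $y$ are the first two blocks of $i$ words in a draw from $M_j$.
\item \textit{Step 3}. Let the columns of $U_i$ be orthonormal eigenvectors for the $\kappa$ largest eigenvalues of the estimate, or for all of them if there are fewer. Set $F_i=U_i^\top G_i$.
\end{itemize}

The truncation may distort the contribution of distant topics arbitrarily. This does no harm, because $S_i$ remains a sum of $K$ positive semidefinite matrices of rank at most one.

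Let $H_\psi=F_h\otimes F_h$ if $j$ is even, and $H_\psi=F_h\otimes F_h\otimes\chi$ if $j$ is odd. The factors act on consecutive blocks of $x\in[V]^j$. Define
\begin{equation}
Q_j=\frac1J\sum_{\psi\in\Psi}\psi^{\otimes j},\quad
b(x)=\Big(\frac{\psi^{\otimes j}(x)}{Q_j(x)}\widetilde H_\psi(x)\Big)_{\psi\in\Psi}.
\end{equation}
The server finds $\hat\gamma$ by minimizing an estimate of the convex function
\begin{equation}\label{eq:ls}
\E_{Q_j}(\gamma\cdot b)^2-2\gamma\cdot M_j(b)\qquad\text{over }\|\gamma\|_2\le B.
\end{equation}
The first term is estimated by sampling from $Q_j$, and the second by queries. The server sets $f_j=Q_j\cdot(\hat\gamma\cdot b)_+$ and samples from it by rejection from $Q_j$.

\begin{proposition}\label{prop:learn}
Suppose that $\Psi$ is $j$-covering and that queries to $M_j$ are answered with tolerance $\tau$. With probability at least $1-\delta$, the procedure returns a model of $M_j$. Its number of queries, its running time, and the time to evaluate or sample the model are $\poly(\Lambda,\log(2/\delta))$.
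\end{proposition}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

\subsection{Querying Tables through Documents}
Proposition~\ref{prop:learn} needs tolerance $\eta^{12}$, while the shorter tables are known only to accuracy $\eta$. Substituting them into~\eqref{eq:exp} is therefore not enough. We use them only to cancel most of the series.

Let $\alpha_0>0$, and work with polynomials modulo all terms of degree above $j$. Set
\begin{equation}\label{eq:E}
\widehat N=\alpha_0\sum_{l=1}^{j-1}\frac{\widehat M_l}{l},\qquad
E=e^{-\widehat N}\sum_{i=0}^jc_iP_i-1 .
\end{equation}
The residual $E$ is an affine function of $P_L$, so the users can answer queries to it with any tolerance. Let $E_<$ be its part of degree below $j$. By~\eqref{eq:exp}, the degree-$j$ part of $\log(1+E)$ is $\alpha_0M_j/j$. As $E$ has no constant term, $E^s=E_<^s$ for $s\ge2$. Hence, for $g$ supported on bags of size $j$,
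\begin{equation}\label{eq:log}
\frac{\alpha_0}{j}M_j(g)=E(g)+\sum_{s\ge2}\frac{(-1)^{s+1}}{s}E_<^s(g).
\end{equation}

This identity is exact, and $E_<$ is small enough that a constant number of terms suffices. The $s$-th term involves $s$ documents at once, which no single user can see. The next lemma, a signed-measure version of the reduction in~\cite{fg}, removes this obstacle.

\begin{lemma}\label{lem:multi}
Fix an integer $s\ge2$, and let $0<\xi\le1/7$ and $A\ge1$. Let $Q$ be a distribution on a finite set $X$. Let $\nu$ be a signed measure on $X$ with $\|\nu\|_1\le1$. Suppose that some function $u$ satisfies
\[
|u|\le A,\qquad\|uQ\|_1\le1,\qquad\|\nu-uQ\|_1\le\xi .
\]
For symmetric $f:X^s\to[-1,1]$, one can estimate $\nu^{\otimes s}(f)$ within $C_s\xi$ with probability $1-\delta$, where $C_s$ depends only on $s$. This takes $\poly(A^s,1/\xi,\log(2/\delta))$ queries to $\nu$ with tolerance $\xi$, samples from $Q$, evaluations of $f$ and arithmetic operations.
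\end{lemma}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

The covering list supplies a suitable $Q$ for $\nu=E_<$, which leads to the following result.

\begin{proposition}\label{prop:query}
Let $2\le j\le L$. Suppose the server has models of $M_1,\dots,M_{j-1}$ and a $j$-covering list of length $J$. A query to $M_j$ can then be answered with tolerance $\tau$ and failure probability $\delta$. This takes $\epsilon^{-2}\poly(\Lambda,\Gamma,\log(2/\delta))$ one-bit $\epsilon$-LDP reports, calls to the samplers, evaluations of the query function and arithmetic operations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:query}.
\end{proof}

\begin{algorithm}[t]
\caption{\IR}\label{alg:main}
\LinesNumbered
\KwIn{$V$, $L$, $\kappa$, $\alpha_0$, privacy level $\epsilon$, corpus size $m$, error $\zeta$}
\KwOut{$m$ synthetic documents}
Query the frequency $P_1(t)$ of each word with tolerance $\eta/(2V)$\;
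Let $f_1$ be the positive part of the answers, and $\widehat M_1$ its normalization\;
\For{$j=2,\dots,L$}{
Draw a list $\Psi$ of $J$ references by~\eqref{eq:reference}\;
Build $f_j$ and $\widehat M_j$ as in Section~\ref{sec:learn}, answering each query to $M_j$ by Proposition~\ref{prop:query} with new users\;
}
\For{$d=1,\dots,m$}{
Seat $L$ positions by the CRP\;
Fill each table of size $l$ independently from $\widehat M_l$, and output the document\;
}
\end{algorithm}

\subsection{Privacy and Utility Analysis of \IR}
Algorithm~\ref{alg:main} assembles the components. Every loop is cut off at the bound given by its analysis. If a step cannot be completed, the server outputs a fixed corpus.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each user is contacted once and sends one randomized-response bit. The protocol is therefore $\epsilon$-LDP whatever the documents are.

Since $P_1=M_1$, Lines 1 and 2 give a model of $M_1$. Given models of $M_1,\dots,M_{j-1}$, Proposition~\ref{prop:centers} gives a $j$-covering list, Proposition~\ref{prop:query} gives queries to $M_j$, and Proposition~\ref{prop:learn} gives a model of $M_j$. The new model is described by $\Psi$, the matrices $U_i$ and $\hat\gamma$. It does not call earlier models, so the costs of the stages add. As $1+\alpha_0\le\Gamma$, the parameter $\Lambda$ is polynomial in the stated quantities.

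The lists fail with total probability at most $\zeta/4$. There are polynomially many other randomized steps, so an inverse-polynomial $\delta$ makes their total failure probability at most $\zeta/4$. Condition on any outcome of the training with no failure. The output has at most $mL$ tables, and the law of each is within total variation $\eta/2$ of the correct one. By Lemma~\ref{lem:crp}, the output is within $mL\eta/2\le\zeta/2$ of $P_L^{\otimes m}$. The total error is at most $\zeta$.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\mathcal A$ be any randomized algorithm that takes $m$ documents. Under the assumptions of Theorem~\ref{thm:main}, running $\mathcal A$ on the output of \IR\ is $\epsilon$-LDP. The probability of every event differs by at most $\zeta$ from its probability when $\mathcal A$ is run on $m$ clean documents.
\end{corollary}
\begin{proof}
Post-processing preserves LDP and does not increase total variation.
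\end{proof}

The corollary applies to collapsed Gibbs sampling with any number of iterations, whether or not the sampler has converged. It applies equally to variational, spectral and maximum likelihood training.

\section{Necessity of Interaction}\label{sec:lower}
\subsection{Basic Idea}
\IR\ chooses its questions using earlier answers, whereas \textsf{LP-LDA} collects all reports at once. To show that this difference matters, we place the topics on a line with a hidden direction. Two arrangements on that line give the same law to every $K-1$ words, but they give different laws to long documents. A randomizer chosen without knowing the direction is almost uncorrelated with the difference.

\subsection{Lower Bound for Non-Interactive Protocols}
\begin{theorem}\label{thm:lower}
Let $\alpha_0\ge0$, $K\ge2$ and $\epsilon>0$. Put
\[
p=\frac{(4K^2)^{-\alpha_0}}{K},\quad L=\Big\lceil32K^4\log\frac4p\Big\rceil,\quad m=\Big\lceil\frac4p\Big\rceil,
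\]
and let $V\ge(6L)^4$ be even. Suppose that a non-interactive $\epsilon$-LDP protocol with $n$ users reconstructs $m$ documents with error $1/4$, for every $K$-topic model with $\alpha_k=\alpha_0/K$. Then
\[
n\ge\frac{V^{K/4}}{7(e^\epsilon-1)^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bound allows unlimited computation and reports of any length. For fixed $\alpha_0$ and $\epsilon\le1$, Theorem~\ref{thm:main} solves the same instances with $V^{O(1)}/\epsilon^2$ users, and the exponent does not depend on $K$. The lower bound concerns document-level privacy and worst-case topics. It does not apply to a class restricted to well-conditioned topics.

\section{Conclusion}\label{sec:conclusion}
For LDA with known, bounded total concentration and topic weights that are at least inverse-polynomial, a corpus that is statistically indistinguishable from a clean one can be rebuilt from polynomially many one-bit LDP reports. No condition on the topics is needed, and in this generality interaction cannot be avoided. Three questions remain: whether the dependence on $\Gamma$ can be removed, how few rounds suffice, and how far the degree of the polynomial can be reduced.

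\appendices

\section{Proof of Proposition~\ref{prop:centers}}\label{app:centers}
\begin{proof}
Fix $k$ and write $\phi=\phi_k$. For a prefix $x$ of length $i$ with $M_i(x)>0$, let $\psi_x(t)=M_{i+1}(xt)/M_i(x)$ be the exact prediction, and let $Z_x=Z(\phi,\psi_x)$.

Consider the auxiliary process that starts from the empty prefix and extends $x$ by $t$ with probability $\phi(t)^4/(\psi_x(t)^3Z_x)$. It visits only prefixes with $\phi^{\otimes i}(x)>0$, and for these $Z_x$ is finite. Let $T_i$ be its law after $i$ steps. The predictions along $x$ multiply to $M_i(x)$, and $\phi^{\otimes i}\le\kappa M_i$. Therefore, on the support of $T_i$,
\begin{equation}\label{eq:tilt}
T_i(x)\prod_{l=0}^{i-1}Z_{x_1\dots x_l}=\frac{\phi^{\otimes i}(x)^4}{M_i(x)^3}\le\kappa^3\phi^{\otimes i}(x).
\end{equation}
Sum this over $x$ with $i=j-1$, and apply Jensen's inequality. We get
\[
\sum_{l=0}^{j-2}\E_{x\sim T_l}\log Z_x\le3\log\kappa .
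\]
Let $i$ be uniform on $\{0,\dots,j-2\}$ and $x\sim T_i$. Since $\log Z_x\ge0$, Markov's inequality shows that the event
\begin{equation}\label{eq:goodprefix}
\log Z_x\le\frac{6\log\kappa}{j-1}
\end{equation}
has probability at least $1/2$. By~\eqref{eq:tilt} we also have $T_i\le\kappa^4M_i$. So~\eqref{eq:goodprefix} has probability at least $1/(2\kappa^4)$ when $x\sim M_i$.

We now account for the errors of the models. Nonzero nonnegative vectors satisfy
\begin{equation}\label{eq:normalize}
\Big\|\frac{a}{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le\frac{2\|a-a'\|_1}{\|a\|_1}.
\end{equation}
If $a'=0$, the bound holds with any distribution in place of $a'/\|a'\|_1$. Hence $\E_{x\sim M_i}\|\tilde\psi_x-\psi_x\|_1\le2\eta$. Outside an event of probability $2\eta LV$, this distance is at most $1/(LV)$, and then $\hat\psi_x\ge(1-1/L)\psi_x$ by~\eqref{eq:reference}. Together with~\eqref{eq:goodprefix}, this gives
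\[
Z(\phi,\hat\psi_x)^j\le(1-1/L)^{-3L}\kappa^{6j/(j-1)}\le64\kappa^{12}\le B^4 .
\]
Drawing $x$ from $\widehat M_i$ changes probabilities by at most $\eta$. One reference thus covers $k$ with probability at least
\[
\frac1{2\kappa^4}-3\eta LV\ge\frac1{4\kappa^4}.
\]
All $J$ references miss $k$ with probability at most $\zeta/(4\kappa L)$. A union bound over the $K\le\kappa$ topics completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:learn}}\label{app:learn}
\begin{proof}
In this proof, $a\lesssim a'$ means $a\le\Lambda^Ca'$ for an absolute constant $C$ that does not depend on $C_0$. Recall that $R^{-1/2}=R\sqrt\tau=\tau^{1/6}$.

\emph{One projection.} Fix $k$ and a reference $\psi$ that covers it, and put $r=\phi_k/\psi$. By induction, the coordinates of $G_i$ are orthonormal in $L^2(\psi^{\otimes i})$, and so are those of $F_i$. The vector $G_i$ has at most $\kappa V$ coordinates. Hence
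\[
\E_{\psi^{\otimes i}}\|G_i\|_2^2\le\kappa V,\qquad
\psi^{\otimes i}\{\|G_i\|_2>R\}\le\kappa V/R^2 .
\]
Let $a=\E_{\phi_k^{\otimes i}}G_i$. This is the coordinate vector of the projection of $r^{\otimes i}$ onto the span of $G_i$. For every topic $l$, let $\tilde a_l=\E_{\phi_l^{\otimes i}}\widetilde G_i$. By~\eqref{eq:cover} and H\"older's inequality with exponents $4,2,4$,
\begin{align}
\|a-\tilde a_k\|_2&\le\E_{\psi^{\otimes i}}\big[r^{\otimes i}\|G_i\|_2\mathbf 1\{\|G_i\|_2>R\}\big]\nonumber\\
&\le B(\kappa V)^{3/4}R^{-1/2}.\label{eq:trunc}
\end{align}

Given the topic of a table, its two blocks are independent. Therefore
\[
S_i=\sum_{l=1}^Kw_l\tilde a_l\tilde a_l^\top ,
\]
which is positive semidefinite of rank at most $\kappa$. Each entry is estimated within $R^2\tau$. So the estimate $\widehat S_i$ is within $\omega=\kappa VR^2\tau$ of $S_i$ in operator norm. By Weyl's inequality, all eigenvalues of $\widehat S_i$ after the first $\kappa$ are at most $\omega$. A unit vector $z$ orthogonal to the columns of $U_i$ thus satisfies
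\[
w_k(z\cdot\tilde a_k)^2\le z^\top S_iz\le2\omega .
\]
Combining this with~\eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:onestep}
\|(I-U_iU_i^\top)a\|_2\lesssim\tau^{1/6}.
\end{equation}

\emph{Accumulated error.} Let $d_i$ be the distance in $L^2(\psi^{\otimes i})$ from $r^{\otimes i}$ to the span of $F_i$, so that $d_0=0$. The span of $G_i$ is the tensor product of the span of $F_{i-1}$ with $L^2(\psi)$. Hence
\[
d_i\le\|r\|_{L^2(\psi)}\,d_{i-1}+\|(I-U_iU_i^\top)a\|_2 .
\]
By~\eqref{eq:cover}, $\|r\|_{L^2(\psi)}^l\le B$ for all $l\le j$. Unrolling the recursion with~\eqref{eq:onestep} loses a factor of at most $LB$, so $d_h\lesssim\tau^{1/6}$.

The function $r^{\otimes j}$ is within $2Bd_h$ of the span of $H_\psi$, which has at most $\kappa^2V$ orthonormal coordinates. Let $\gamma_k\cdot H_\psi$ be its projection, so that $\|\gamma_k\|_2\le B$. Split according to whether $\|H_\psi\|_2\le R$, and use~\eqref{eq:cover} on the complement. This gives
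\begin{equation}\label{eq:component}
\begin{aligned}
&\|r^{\otimes j}-\gamma_k\cdot\widetilde H_\psi\|_{L^2(\psi^{\otimes j})}\\
&\qquad\le2Bd_h+B(\kappa^2V)^{1/4}R^{-1/2}\lesssim\tau^{1/6}.
\end{aligned}
\end{equation}

\emph{The fit.} Place each $\gamma_k$ in the block of its chosen reference, and let $\gamma^*=\sum_kw_k\gamma_k$. Then $\|\gamma^*\|_2\le B$. Since $\psi^{\otimes j}\le JQ_j$, every function $g$ satisfies
\[
\|g\,\psi^{\otimes j}/Q_j\|_{L^2(Q_j)}\le\sqrt J\,\|g\|_{L^2(\psi^{\otimes j})}.
\]
Averaging~\eqref{eq:component} over $k$ therefore yields
\[
\|M_j/Q_j-\gamma^*\cdot b\|_{L^2(Q_j)}\lesssim\tau^{1/6}.
\]

Up to an additive constant, the objective~\eqref{eq:ls} is $\|M_j/Q_j-\gamma\cdot b\|_{L^2(Q_j)}^2$. The vector $b$ has at most $J\kappa^2V$ coordinates, and $\|b\|_2\le JR$. Queries give each coordinate of $M_j(b)$ within $JR\tau$. With probability $1-\delta$, polynomially many samples give a positive semidefinite estimate of $\E_{Q_j}bb^\top$ within $\tau$ in operator norm. The error in the objective is then $\lesssim\tau^{2/3}$ throughout the ball. Minimizing the estimate to within $\tau$ gives
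\[
\|f_j-M_j\|_1\le\|M_j/Q_j-\hat\gamma\cdot b\|_{L^2(Q_j)}\lesssim\tau^{1/6}=\eta^2 .
\]
For large $C_0$, this is at most $\eta/4$.

\emph{Sampling.} Propose $x\sim Q_j$, and accept with probability $(\hat\gamma\cdot b(x))_+/(BJR)$. Each attempt succeeds with probability at least $1/(2BJR)$. Allow $\lceil2BJR\log(4/\eta)\rceil$ attempts, and output a fixed sequence if all of them fail. By~\eqref{eq:normalize}, $\|\widehat M_j-M_j\|_1\le\eta/2+\eta/2$. Finally, $F_h$ is evaluated by $h$ matrix--vector products, so all costs are polynomial.
\end{proof}

\section{Proof of Lemma~\ref{lem:multi}}\label{app:multi}
\begin{proof}
We maintain an explicit function $\hat u$ with $|\hat u|\le A$, starting from $\hat u=0$. Write $D=(u-\hat u)Q$. For any test $g$ with $|g|\le1$, one query to $\nu$ and sampling from $Q$ estimate $D(g)$ within $3\xi$.

In each round, draw independent tuples $y\sim Q^{\otimes(s-1)}$. Use as tests the functions $f(\cdot,y)$, together with $\sgn\,\hat u$. If no estimate exceeds $4\xi$ in absolute value, stop. Otherwise, after a change of sign if needed, we have a test $g$ with $D(g)>\xi$. Replace $\hat u$ by $\hat u+\xi g$, clipped to $[-A,A]$. This lowers $\|u-\hat u\|_{L^2(Q)}^2$ by at least $2\xi^2-\xi^2=\xi^2$. So there are at most $A^2/\xi^2$ updates, and $\hat u(x)$ can be evaluated by replaying them at $x$.

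Call $y$ \emph{bad} if $|D(f(\cdot,y))|>7\xi$. A round that draws a bad tuple does not stop. Use $O(A^{s-1}\xi^{-1}\log(A/(\xi\delta)))$ tuples per round, and enough samples for each estimate. With probability $1-\delta/2$, all estimates are accurate, and at termination the bad tuples have probability at most $\xi/A^{s-1}$. The test $\sgn\,\hat u$ shows that $\|\hat uQ\|_1\le1+7\xi\le2$ at termination, and so $\|D\|_1\le3$.

Expand $(uQ)^{\otimes s}(f)-(\hat uQ)^{\otimes s}(f)$ as a telescoping sum. As $f$ is symmetric, each of the $s$ terms has the form $\sum_y\pi(y)D(f(\cdot,y))$. Here $\pi$ is a product of $s-1$ factors, each equal to $uQ$ or $\hat uQ$. Thus $\|\pi\|_1\le2^{s-1}$ and $|\pi|\le A^{s-1}Q^{\otimes(s-1)}$. The bad tuples contribute at most $3\xi$ to the term, and the others at most $7\cdot2^{s-1}\xi$.

Moreover, $|\nu^{\otimes s}(f)-(uQ)^{\otimes s}(f)|\le s\xi$. We finish by estimating $(\hat uQ)^{\otimes s}(f)$ within $\xi$ from samples of $Q^{\otimes s}$, with failure probability $\delta/2$.
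\end{proof}

\section{Proof of Proposition~\ref{prop:query}}\label{app:query}
\begin{proof}
The CRP opens a second table with probability at most $\alpha_0L$. If $\alpha_0\le\tau/(4L)$, then $\|P_j-M_j\|_1\le\tau/2$, and one query to $P_j$ with tolerance $\tau/2$ suffices. Assume from now on that $\alpha_0>\tau/(4L)$. Put $\xi=\tau^3=\eta^{36}$ and $q=72$.

\emph{Reduction to bags.} Since $M_j$ is exchangeable, we may average the query function over the orderings of a bag. Approximate this average by applying a fixed list of random permutations to the sorted bag. By Hoeffding's inequality and a union bound, $O(\tau^{-2}(L\log V+\log(2/\delta)))$ permutations give error at most $\tau/2$ on every bag, with probability $1-\delta/2$. Call the resulting function $g$, and set it to zero on bags of size other than $j$. It remains to estimate $M_j(g)$ within $\tau/2$.

\emph{Queries to $E$.} Let $\Gamma_j=\sum_{i\le j}c_i\le\Gamma$. For each user, the server draws $i$ and $i'$ independently from $\{0,\dots,j\}$, with probabilities proportional to $c_i$ and $c_{i'}$. It seats $i'$ positions by the CRP. If there is a table of size $j$, it sets $z=0$ and takes $y$ empty. Otherwise it fills the tables from the samplers $\widehat M_l$ to obtain a bag $y$, and sets $z=(-1)^{\#\text{tables}}$.

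Let $g'$ be a test with $|g'|\le1$ that vanishes on bags of size above $j$. The user reports on the value $z\,g'(\{x_1,\dots,x_i\}+y)$. Expanding $e^{-\widehat N}$ as in~\eqref{eq:ewens} shows that the mean of this value is
\[
\Gamma_j^{-2}\big(E(g')+g'(\emptyset)\big).
\]
By~\eqref{eq:rr}, a query to $E$ with tolerance $\xi$ and failure probability $\delta'$ takes $O(\epsilon^{-2}\Gamma^4\xi^{-2}\log(2/\delta'))$ users. Restricting $g'$ to bags of size below $j$ gives queries to $E_<$.

\emph{Size of $E_<$.} Let
\[
\Delta=\alpha_0\sum_{l=1}^{j-1}\frac{M_l-\widehat M_l}{l},\qquad
\|\Delta\|_1\le\alpha_0L\eta\le\frac{\sqrt\eta}2 .
\]
By~\eqref{eq:exp} and~\eqref{eq:E}, $E_<$ is the part of $e^\Delta-1$ of degree below $j$. Hence $\|E_<\|_1\le\sqrt\eta$. The terms of~\eqref{eq:log} with $s>q$ sum to at most $2\eta^{(q+1)/2}\le\xi$ in absolute value.

\emph{A dominating distribution.} For $1\le l<j$, let $Q_l=J^{-1}\sum_{\psi\in\Psi}\psi^{\otimes l}$. Suppose that $\psi$ covers $k$, and let $r=\phi_k/\psi$. By~\eqref{eq:cover}, the set $\{r^{\otimes l}>a\}$ has probability at most $B^2/a$ under $\phi_k^{\otimes l}$. So $M_l$ is at most $aJQ_l$ plus a nonnegative measure of mass at most $B^2/a$. The same is true of the induced laws on bags. Take $a=4(1+\alpha_0)LB^2/\xi$.

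Let $Q^\circ$ be the uniform mixture of the bag laws $Q_l$ and $\widehat M_l$ for $1\le l<j$. Let $A_0=2L(1+\alpha_0)aJ$, and obtain $\Delta^\circ$ by clipping $\Delta$ pointwise to $[-A_0Q^\circ,A_0Q^\circ]$. Then
\[
\|\Delta^\circ\|_1\le\|\Delta\|_1,\qquad\|\Delta-\Delta^\circ\|_1\le\alpha_0LB^2/a\le\xi/4 .
\]
Consequently,
\begin{align*}
&\Big\|e^\Delta-1-\sum_{s=1}^q\frac{(\Delta^\circ)^s}{s!}\Big\|_1\\
&\qquad\le e^{\|\Delta\|_1}\frac\xi4+\sum_{s>q}\|\Delta\|_1^s\le\xi .
\end{align*}
Let $Q$ be the law of the union of $s$ independent bags from $Q^\circ$, with $s$ uniform on $\{1,\dots,q\}$. The server can sample from $Q$. The finite sum in the last display is bounded in absolute value by $AQ$, where $A=qA_0^q=\poly(\Lambda)$. Keeping only degrees below $j$, we obtain $u$ with $|u|\le A$ and $\|E_<-uQ\|_1\le\xi$. Also $\|uQ\|_1\le\sqrt\eta+\xi\le1$.

\emph{Conclusion.} We have $E_<^s(g)=E_<^{\otimes s}(f)$ for the symmetric function $f(y_1,\dots,y_s)=g(y_1+\dots+y_s)$. Lemma~\ref{lem:multi} estimates this for each $2\le s\le q$, and one query estimates $E(g)$. Since $q$ is an absolute constant, the cost is polynomial, and the remaining failure probability can be made at most $\delta/2$. The right side of~\eqref{eq:log} is thus estimated within $C\xi$ for an absolute constant $C$. The error in $M_j(g)$ is at most
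\[
C\xi j/\alpha_0\le4CL^2\tau^2\le\tau/2
\]
for large $C_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\emph{Construction.} Write the words as pairs $(t,s)\in[V/2]\times\{\pm1\}$. For $k\in[K]$, let
\[
a_k=\frac12\cos\frac{2k\pi}K,\qquad a'_k=\frac12\cos\frac{(2k+1)\pi}K .
\]
For $\sigma\in\{\pm1\}^{V/2}$, let $P^\sigma$ be the document law with topics $\phi_k(t,s)=(1+a_ks\sigma_t)/V$. Define $P'^\sigma$ in the same way from the $a'_k$. Put $Y=\sum_k\theta_ka_k$ and $Y'=\sum_k\theta_ka'_k$. Given $\theta$, the signs $s_l\sigma_{t_l}$ of the $L$ words are independent. Their mean is $Y$ under $P^\sigma$ and $Y'$ under $P'^\sigma$.

The average of a trigonometric polynomial of degree below $K$ over $K$ equally spaced angles is its constant term. Hence $\sum_ka_k^i=\sum_k(a'_k)^i$ for $i<K$. It follows that
\begin{equation}\label{eq:match}
\mu_i:=\E Y^i-\E(Y')^i=0\qquad(i<K).
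\end{equation}
For $\alpha_0=0$ this is immediate. For $\alpha_0>0$, substitute $s\sigma_t$ for the variable of the word $(t,s)$ in~\eqref{eq:ewens}. For all $i$ we have $|\mu_i|\le1$.

\emph{The corpora are far apart.} We have $a_K=1/2$, while $a'_k\le1/2-1/K^2$ for all $k$. For $\alpha_0>0$, the stick-breaking construction~\cite{sethuraman} assigns a $\mathrm{Beta}(1,\alpha_0)$ share of $\theta$ to a uniformly chosen topic. So $\theta_K\ge1-1/(4K^2)$ with probability at least $p$, and this also holds for $\alpha_0=0$. On this event, $Y\ge1/2-1/(4K^2)$.

Call a document \emph{extreme} if the average of its signs is at least $1/2-1/(2K^2)$. By Hoeffding's inequality, a document is extreme with probability at least $p(1-e^{-L/(32K^4)})\ge3p/4$ under $P^\sigma$. Under $P'^\sigma$, the probability is at most $e^{-L/(8K^4)}\le(p/4)^4$. The probabilities that one of $m$ documents is extreme therefore differ by at least $1-e^{-3}-5/256>0.9$.

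The protocol has error at most $1/4$ under both laws. So for every $\sigma$, the two laws of its transcript, including the public randomness, are at total variation at least $0.4$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $0.32$.

\emph{A fixed test sees little.} Let $\mathcal U$ be the uniform law on documents, and let $g_\sigma=(P^\sigma-P'^\sigma)/\mathcal U$. By~\eqref{eq:match},
\[
g_\sigma=\sum_{S\subseteq[L],\,|S|\ge K}\mu_{|S|}\prod_{l\in S}s_l\sigma_{t_l}.
\]
Let $\sigma$ and $\sigma'$ be independent and uniform, and put $\rho=\frac2V\sum_t\sigma_t\sigma'_t$. In $L^2(\mathcal U)$,
\[
\langle g_\sigma,g_{\sigma'}\rangle=\sum_{i=K}^L\binom Li\mu_i^2\rho^i .
\]
We have $\E\rho^{2i}\le(4i/V)^i$ and $\binom Li\le(eL/i)^i$. By Minkowski's inequality and $V\ge(6L)^4$,
\[
\big(\E\langle g_\sigma,g_{\sigma'}\rangle^2\big)^{1/2}\le\sum_{i\ge K}\Big(\frac{6L}{\sqrt V}\Big)^i\le2V^{-K/4}.
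\]
The left side is the norm of $\E_\sigma[g_\sigma\otimes g_\sigma]$ in $L^2(\mathcal U^{\otimes2})$. By the Cauchy--Schwarz inequality, every $f$ with $|f|\le1$ satisfies
\begin{equation}\label{eq:blind}
\E_\sigma\big(P^\sigma(f)-P'^\sigma(f)\big)^2\le2V^{-K/4}.
\end{equation}

\emph{A fixed randomizer sees little.} Condition on the public randomness. Let $\mathcal R(y|x)$ be the density of one user's randomizer, and let $\mathcal R_0(y)=\min_x\mathcal R(y|x)$. By LDP,
\[
\mathcal R(y|x)=\mathcal R_0(y)\big(1+(e^\epsilon-1)f_y(x)\big),\qquad0\le f_y\le1 .
\]
The Kullback--Leibler divergence between the two laws of the report is at most their $\chi^2$ divergence. This is at most
\[
(e^\epsilon-1)^2\int\mathcal R_0(y)\big(P^\sigma(f_y)-P'^\sigma(f_y)\big)^2\,dy .
\]
The protocol is non-interactive, so the functions $f_y$ are fixed independently of $\sigma$, and the reports are independent. Sum over the users, average over $\sigma$, and use~\eqref{eq:blind} together with $\int\mathcal R_0\le1$. We obtain
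\[
0.32\le2n(e^\epsilon-1)^2V^{-K/4},
\]
which gives the stated bound.
\end{proof}

\end{document}
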